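# TIGHT UNIQUE-GAMES HARDNESS FOR PACKING AND COVERING WITH CONSTRAINT SATISFACTION BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract** Lagrangian decomposition turns a block solver with ratio $c$ into a $c(1+\varepsilon)$-approximation algorithm for the general packing problem. In [Zhang, TCS 2004] it was conjectured that a ratio below $c$ can be reached, with $(c+1)/2$ as the limit. We study this question for algorithms that may read the whole instance. We assume $\mathrm{NP}\ne\mathrm{RP}$ and the Unique Games Conjecture, of which a proof was announced in 2026. For every finite constraint language with nonnegative rational values, we show that the optimal values of the packing problem and of its block problem have the same constant-factor approximation threshold. The same holds for covering. Under the same assumptions, ratio 2 is optimal for packing vertex covers, the Goemans–Williamson ratio is optimal for fractional cut covers, and fractional chromatic number at most $2+\varepsilon$ cannot be distinguished in polynomial time from at least $1/\varepsilon$. The main tool is a randomized reduction that turns a nearly satisfiable unique game into one where a random labeling satisfies *each* constraint with probability close to 1.

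## 1. Introduction

Let $f_1,\dots,f_M$ be nonnegative continuous convex functions on a compact convex set $B$. The *packing problem* asks for

$$(P)\qquad \lambda^*=\min_{x\in B}\ \max_{1\le m\le M} f_m(x).$$

Its *block problem* is to compute $\Lambda(p)=\min_{x\in B}p^Tf(x)$ for a price vector $p\ge0$ with $\sum_m p_m=1$. By duality, $\lambda^*=\max_p\Lambda(p)$. For concave functions the corresponding *covering problem* is

$$(C)\qquad \lambda_*=\max_{x\in B}\ \min_{1\le m\le M} f_m(x),$$

and its block problem is to maximize $p^Tf(x)$.

A block solver with ratio $c$ gives ratio $c(1+\varepsilon)$ for both problems [10, 11]. Zhang [21] weakened the accuracy required of the solver and asked whether some ratio $c'<c$ is possible for $(P)$. He conjectured that it is, with lower bound $(c+1)/2$.

If $B$ is visible only through the solver, nothing can be gained: for each answer $x$, the solver may withhold a point with loads $f(x)/c$. In applications, however, the algorithm can read the instance. The question then becomes whether packing is easier to approximate than its block problem.

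We answer this question for constraint satisfaction blocks. A *language* $\Gamma$ is a finite set of functions $\phi:A^\ell\to[0,1]\cap\mathbb Q$, of various arities $\ell$, over a finite set $A$. An instance has $M$ constraints. The $m$-th applies some $\phi_m\in\Gamma$ to a tuple of variables and has a rational capacity $b_m>0$. The set $B$ consists of the probability distributions $x$ on assignments, and

$$f_m(x)=\mathbb E_x[\phi_m]/b_m.$$

The two block problems are then the weighted minimization and maximization problems over $\Gamma$.

We say that an algorithm *estimates* a value $\lambda$ *within* $c\ge1$ if it returns a number in $[\lambda,c\lambda]$. Lower bounds for estimation also apply to algorithms that output a solution.

**Related results:** Khot [12] formulated the Unique Games Conjecture (UGC), and a proof has been announced in [17]. Under the UGC, the best ratio is $1/\alpha_{GW}\approx1.138$ for maximum cut [13, 15] and 2 for vertex cover [14]. Raghavendra [18] showed that for every language the threshold for estimating the block optimum is the integrality gap of a basic semidefinite program.

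These results do not carry over directly to $(P)$ or $(C)$. Their intended solutions fail on a small unknown set of constraints. Such a set hardly changes $p^Tf(x)$, but a single constraint can determine $\max_m f_m(x)$.

The reduction from optimization to membership [8] needs very accurate answers and does not preserve a constant ratio. A ratio-preserving converse for Steiner trees is stated in [9]. Polarity arguments of that kind use a separating hyperplane, that is, a dual solution, which a packing algorithm need not supply.

Feige and Kilian [7] proved hardness for the fractional chromatic number by randomizing the intended proof inside a particular proof system. Dinur and Kol [5] proposed a covering variant of the UGC as a separate conjecture. We neither use nor prove that variant.

**Our contribution:** We call a unique game *fair* if some random labeling, with uniformly distributed labels, satisfies each single constraint with probability close to 1. We prove that the UGC implies the hardness of distinguishing fair games from games of small value, under randomized reductions (Theorems 7 and 8). Only the statement of the UGC is used.

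From this we obtain our main result (Theorem 11). Assume the UGC and $\mathrm{NP}\neq\mathrm{RP}$. Then for every language, $(P)$ and $(C)$ have exactly the same constant-factor estimation thresholds as their block problems. Thus no polynomial-time algorithm, Lagrangian or otherwise, improves on the block threshold.

Several ingredients have earlier sources. Fairness is an analogue of the covering parameter in [7]. Labels that point to one coordinate of a noisy tuple appear in [20]. Counting trees to show that bad events form small components goes back to Beck [2]. Labeling randomly cut trees is used for integrality gaps in [4]. The soundness analyses in Section 4 are quoted from [13, 14, 18].

**Applications:** Both applications assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$, and both have unit capacities.

The fractional cut-covering number can be approximated within any ratio above $1/\alpha_{GW}$ [3, 16]. We show that no ratio below $1/\alpha_{GW}$ is possible.

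We also show that graphs with fractional chromatic number $\chi_f\le2+\varepsilon$ cannot be distinguished from graphs with $\chi_f\ge1/\varepsilon$. The results of [6], based on games with perfect completeness, have 3 or 4 in place of $2+\varepsilon$. The almost bipartite graphs of [1] have exceptional vertices and give no such bound on $\chi_f$. It follows that packing vertex covers, where a block solver with $c=2$ exists, admits no constant ratio below 2. In particular $(c+1)/2$ is not attainable.

Section 2 prepares the games that we start from. Section 3 contains the reduction to fair games, and Section 4 applies it to packing and covering.

## 2. Unique games and fair labelings

A *game* with vertex set $V$ and label set $\Sigma$ is a probability distribution on *arcs* $(u,v,\pi)$. Here $u\in V$ is the tail, $v\in V$ is the head, and $\pi$ is a permutation of $\Sigma$. A pair of labelings $\sigma,\sigma':V\to\Sigma$ satisfies the arc if $\sigma'(v)=\pi(\sigma(u))$. A single labeling $\sigma$ satisfies it if the pair $(\sigma,\sigma)$ does. We write $\mathrm{val}(\mathcal G)$ for the largest weight of arcs satisfied by a *pair* of labelings.

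A game is *bipartite* if no vertex is both a tail (left vertex) and a head (right vertex). In this case val is the usual value. A game is *symmetric* if each arc has the same weight as its reverse $(v,u,\pi^{-1})$. An arc together with its reverse is an *edge*. A single labeling satisfies both arcs of an edge or neither.

The UGC states that for all $\varepsilon,\delta\in(0,1/2)$ there is a label set for which it is NP-hard to distinguish bipartite games of value at least $1-\varepsilon$ from those of value at most $\delta$.

A game is *$\varepsilon$-fair* if there is a random labeling $\sigma$ such that every $\sigma(v)$ is uniform on $\Sigma$ and every arc is violated with probability at most $\varepsilon$. It is *strongly $\varepsilon$-fair* if, in addition, for every vertex $u$ all arcs leaving $u$ are satisfied simultaneously with probability at least $1-\varepsilon$.

We need the following known bound on the number of labels.

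**LEMMA 1** ([13, 15]) *Assume the UGC. For every $\eta\in(0,1/4)$ and every sufficiently large $q$, it is NP-hard to distinguish weighted systems of equations $x_v-x_u=a\pmod q$ in which a fraction $1-\eta$ of the weight can be satisfied from those in which at most a fraction $q^{-\eta/2}$ can be satisfied.*

A *step* from $u$ is a random arc conditioned on having tail $u$. Let $K(u,v)$ be the probability that its head is $v$.

**LEMMA 2** *Assume the UGC, let $\beta\in(0,1/4)$, and let $q$ be sufficiently large. It is NP-hard to distinguish the following cases for a symmetric game $\mathcal G$ whose permutations are translations of $\mathbb Z_q$:*

- *(yes) some labeling violates arcs of weight at most $2\beta$;*
- *(no) $\mathrm{val}(\mathcal G)\le q^{-\beta/16}$.*

*We may require that the number $n$ of vertices exceeds any given constant, that the tail of a random arc is uniform, and that*

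$$\beta/n\le K(u,v)\le n^{-1/2}\qquad\text{for all }u,v.\tag{1}$$

*Proof.* Apply Lemma 1 with $\eta=\beta/4$. Equations with $u=v$ are always true or always false. If they carry more than half of the weight, the weight of the true ones reveals the case. We then replace the system by the equation $x_2-x_1=0$ or by all $q$ equations $x_2-x_1=a$, as appropriate. Otherwise we delete them, which at most doubles both errors.

Round the weights to multiples of $2/W$, where $W$ is an even integer of polynomial size, so large that every value changes by at most $1/q$. The violated weight in the yes case is now at most $\beta$, and the satisfiable weight in the no case is at most $3q^{-\eta/2}$.

Split each equation evenly between its two arcs. Given a pair of labelings, let each vertex independently choose one of its two labels. Every arc satisfied by the pair remains satisfied with probability at least $1/4$. Hence $\mathrm{val}\le12q^{-\eta/2}$ in the no case.

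Each vertex $v$ is the tail with probability $d_v/W$ for an integer $d_v$. Replace it by $d_vW$ copies, and let an arc choose independent uniform copies of its ends. There are now $n=W^2$ vertices, tails are uniform, and $K(u,v)\le1/W$. The yes case is preserved. The value does not increase, since each original vertex can take its labels from a random copy.

Finally, with probability $\beta$ replace the random arc by one with independent uniform tail, head and translation. This gives (1). It adds at most $\beta$ to the violated weight and at most $1/q$ to the value. For large $q$ we have $13q^{-\beta/8}\le q^{-\beta/16}$. ∎

## 3. Reduction $\mathcal R$ to fair games

The reduction first forms a product game in which all but a tiny fraction of the edges are treated fairly. It then keeps a sparse random sample of the edges. The remaining unfair edges depend on an unknown labeling, so the reduction cannot delete them. We show instead that their neighbourhood is a forest, on which the labeling can be repaired.

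For a game $\mathcal G$ from Lemma 2 and an integer $k$, the game $\mathcal G_k$ has vertex set $V^k$ and label set $\Sigma=\{1,\dots,k\}\times\mathbb Z_q$. To draw an arc, draw $k$ independent arcs of $\mathcal G$, where the $j$-th goes from $u_j$ to $v_j$ with translation $a_j$. Join $(u_1,\dots,u_k)$ to $(v_1,\dots,v_k)$ with the permutation

$$(j,z)\mapsto(j,z+a_j).$$

This game is symmetric and has uniform tails. A step consists of independent steps in the $k$ coordinates.

Given $\varepsilon,\delta\in(0,1)$, put $\beta=\varepsilon/5$ and $L=\lceil1/\beta\rceil$. Choose an integer $t_0$ with $(1-\beta)^{t_0}\le\beta$, and put $T=t_0+2L+3$. Let $q=2^k$ and $D=k^2$, where the constant $k$ is so large that Lemma 2 applies and

$$kq^{-\beta/16}\le\frac\delta4,\qquad (kq)^2e^{-\delta^2D/8}\le\frac12,\qquad (16D)^{2T}\le e^{\beta^2k/12}.\tag{2}$$

Every sufficiently large $k$ has these properties. Further let

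$$N=n^k,\qquad r=\lceil2\beta^{-2}\ln n\rceil,\qquad g=2rT,\qquad \tau=e^{-2\beta^2k}.$$

Since $r\le3\beta^{-2}\ln n$, we obtain

$$(16D)^g\le N^{1/4},\qquad \tau^r\le N^{-4}.\tag{3}$$

**Reduction $\mathcal R(\mathcal G,\varepsilon,\delta)$:**

1. Draw $DN$ independent arcs of $\mathcal G_k$ and regard them as the edges of a multigraph on $V^k$.
2. Flag every edge on a cycle of length at most $g$, including loops and parallel edges.
3. Flag every edge with an end of degree greater than $\Delta=200D$.
4. Delete the flagged edges. Return the game $\mathcal H$ that is uniform on the arcs of the remaining edges.

Step 2 is done by breadth-first search, so the running time is polynomial. We ignore the exponentially small error caused by sampling with fair coins.

### 3.1 Analysis of reduction $\mathcal R$

We treat the no case first. Throughout, $n$ is sufficiently large.

**LEMMA 3** *With probability at least $19/20-2^{-N}$, at least half of the sampled edges remain and, in the no case, $\mathrm{val}(\mathcal H)\le\delta$.*

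*Proof.* Let $\bar K=K^{\otimes k}$ be the transition matrix of $\mathcal G_k$. By (1), all entries of $\bar K$, and hence of its positive powers, are at most $N^{-1/2}$. There are at most $(2DN)^s$ sequences of $s$ distinct samples with orientations. Each forms a closed walk with probability $N^{-s}\,\mathrm{tr}\,\bar K^s\le N^{1/2-s}$. By (3), the expected number of edges flagged in step 2 is at most

$$\sum_{s=1}^g s(2D)^sN^{1/2}\le g^2N^{3/4}=o(N).$$

At a given end of a given sample, the other samples contribute at most $2D$ to the expected degree. By Markov's inequality, a sample that is not a loop is flagged in step 3 with probability at most $1/50$. The expected fraction of deleted edges is therefore at most $1/40$. So more than half are deleted with probability at most $1/20$.

Now consider a pair of labelings of $\mathcal G_k$, and let $X,X'$ be their $\mathbb Z_q$-components. If the pair satisfies an arc from $u$ to $v$, then $X'(v)=X(u)+a_j$ for some $j$. Fix $j$ and condition on the arcs in all other coordinates. Then $X$ and $X'$ become a pair of labelings of $\mathcal G$. Hence in the no case

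$$\mathrm{val}(\mathcal G_k)\le k\,\mathrm{val}(\mathcal G)\le\delta/4.$$

For a fixed pair, score each sample by the fraction of its two arcs that are satisfied. By Hoeffding's inequality, the average score exceeds $\delta/2$ with probability at most $e^{-\delta^2DN/8}$. There are $(kq)^{2N}$ pairs. By (2), all have average score at most $\delta/2$, except with probability $2^{-N}$. Deleting at most half of the edges at most doubles this bound. ∎

In the yes case, fix a labeling $\sigma$ of $\mathcal G$ that violates weight at most $2\beta$. It is chosen before the samples are drawn. An edge of $\mathcal G_k$ is *bad* if $\sigma$ violates more than $4\beta k$ of its $k$ coordinates.

**LEMMA 4** *For every starting vertex in $\mathcal G_k$ and every $t>t_0$, the $t$-th step of a random walk is bad with probability at most $\tau$.*

*Proof.* Let $J$ be the $n\times n$ matrix with all entries $1/n$. By (1), $K=\beta J+(1-\beta)Q$ with $Q$ doubly stochastic. Thus

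$$K^{t-1}=\bigl(1-(1-\beta)^{t-1}\bigr)J+(1-\beta)^{t-1}Q^{t-1}.$$

In each coordinate, the $t$-th step is therefore violated with probability at most $2\beta+(1-\beta)^{t_0}\le3\beta$. The coordinates are independent, so Hoeffding's inequality gives the claim. ∎

Let $h(v)$ be the distance in $\mathcal H$ from $v$ to the nearest end of a bad edge of $\mathcal H$, with $h(v)=\infty$ if none is reachable. The next lemma is the central step.

**LEMMA 5** *With probability at least $1-2N^{-2}$, the set $Z=\{v:h(v)\le L\}$ induces a forest in $\mathcal H$.*

*Proof.* In a rooted tree, define the depth of an edge as the depth of its end farther from the root. A *pattern* is a rooted tree with at most $g$ edges, of which $r$ are marked. We require that the depths $d_1,\dots,d_r$ of the marked edges satisfy $d_i-d_{i-1}>t_0$, where $d_0=0$. A pattern *occurs* if the sampled multigraph contains a copy of it in which all marked edges are bad.

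Suppose that $Z$ induces a graph with a cycle. This cycle has length greater than $g$, so it contains a path with $rT$ edges. Let $y_i$ be the vertex at position $iT$ on the path, for $0\le i\le r$. For each $i\ge1$, choose a walk in $\mathcal H$ from $y_i$ with at most $L+1$ edges whose last edge $e_i$ is bad.

The union of the path and these walks is connected and has at most $r(T+L+1)\le g$ edges. It is therefore a tree. If we root it at $y_0$, the depth of $e_i$ differs from $iT$ by at most $L+1$. Since $T-2(L+1)>t_0$, a pattern occurs.

It remains to bound the probability of this event. Fix a pattern with $s$ edges, directed away from the root. There are at most $(2DN)^s$ ways to assign distinct samples with orientations to its edges. Each oriented sample has a uniform tail followed by a step. So the assigned samples fit together, with all marked edges bad, with probability $N^{1-s}\omega$. Here $\omega$ is the probability that all marked edges are bad when we place the root uniformly and take an independent step along each edge of the tree.

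Expose these steps in order of depth. Given all steps of depth at most $d_{i-1}$, the $i$-th marked edge is step number $d_i-d_{i-1}>t_0$ of a fresh random walk. Lemma 4 gives $\omega\le\tau^r$.

There are at most $4^s$ rooted trees with $s$ edges and at most $2^s$ markings of each. By (3), some pattern occurs with probability at most

$$\sum_{s=1}^g 8^s(2D)^sN\tau^r\le2(16D)^gN\tau^r\le2N^{-2}.\qquad∎$$

**LEMMA 6** *If $Z$ induces a forest, then $\mathcal H$ is $\varepsilon$-fair.*

*Proof.* Choose $\theta\in\{1,\dots,L\}$ and $(j,z)\in\Sigma$ uniformly and independently. The set $Z_\theta=\{v:h(v)<\theta\}$ induces a forest. In each of its trees, give the lexicographically first vertex the label $(j,z)$ and extend the labeling so that all tree edges are satisfied. Give each vertex $v\notin Z_\theta$ the label $(j,\sigma(v_j)+z)$.

For fixed $\theta$, the label of each vertex is a bijective image of $(j,z)$, so it is uniform.

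Now fix an edge. It has exactly one end in $Z_\theta$ for at most one value of $\theta$. If both ends are in $Z_\theta$, it is satisfied. If neither is, then the edge is not bad, and it is violated only when $\sigma$ violates its $j$-th coordinate. In total it is violated with probability at most $1/L+4\beta\le\varepsilon$. ∎

Lemmas 2, 3, 5 and 6 together prove the following theorem.

**THEOREM 7** *Assume the UGC. For all $\varepsilon,\delta\in(0,1)$ there are arbitrarily large fixed label sets for which a randomized polynomial-time reduction maps 3SAT formulas to unweighted symmetric games on simple graphs of bounded degree, with the following property. With probability at least $9/10$, the game is $\varepsilon$-fair if the formula is satisfiable, and has value at most $\delta$ otherwise.*

**Remark:** The proof needs $k\,\mathrm{val}(\mathcal G)$ to be small, $D$ to be much larger than $\ln(kq)$, and $\ln D$ to be much smaller than $k$. The polynomial relation between $q$ and the value in Lemma 1 makes these three demands compatible.

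### 3.2 Stronger fairness

We now bring the game into the form used by the standard reductions. The construction adapts one from [14].

**THEOREM 8** *Assume the UGC. Theorem 7 also holds with "strongly $\varepsilon$-fair" in place of "$\varepsilon$-fair", where the output is instead an unweighted bipartite game that is regular on each side and whose parallel arcs carry equal permutations.*

*Proof.* Let $d=\lceil2/\delta^2\rceil$. Take $\mathcal H$ from Theorem 7 with parameters $\varepsilon/d$ and $\delta^2/2$, and let $E$ be its number of edges. The right vertices of the new game are $\deg(v)$ copies of each vertex $v$.

Consider the following experiment. Choose $u$ with probability $\deg(u)/(2E)$. Then, $d$ times independently, choose a uniform arc leaving $u$ and a uniform copy of its head. The probability of each outcome is an integer multiple of $1/(2E(\Delta!)^{2d})$. For each outcome, create that integer number of left vertices. Join each of them to the $d$ chosen copies with the chosen permutations.

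Every left degree is $d$. Each chosen copy is uniform among all right vertices, so the right degrees are equal. Parallel arcs carry equal permutations because $\mathcal H$ is simple.

If $\mathcal H$ is $(\varepsilon/d)$-fair, give each left vertex the label of its $u$ and each copy the label of its original. A union bound over the $d$ arcs gives strong $\varepsilon$-fairness.

Now let $\mathrm{val}(\mathcal H)\le\delta^2/2$, and fix labels on the right. Each chosen arc and copy suggests one label for $u$. Let $\nu_u$ be the distribution of this suggestion. Label each tail $u$ of $\mathcal H$ by its most likely suggestion, and each head by the label of a random copy. This shows that $\mathbb E_u\max_i\nu_u(i)\le\delta^2/2$. Hence two independent suggestions agree with probability at most $\delta^2/2$.

If a left label satisfies a fraction $\alpha$ of its arcs, then at least a fraction $\alpha^2$ of the $d^2$ ordered pairs of suggestions agree. Therefore $\mathbb E\alpha^2\le1/d+\delta^2/2\le\delta^2$, and the value is at most $\delta$. ∎

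## 4. Lower bounds for $(P)$ and $(C)$

We recall the basic semidefinite program [18]. For every constraint $m$ it has a distribution $\mu_m$ on assignments to the variables of that constraint. It also has a unit vector $y_0$ and a vector $y_{i,a}$ for every variable $i$ and every $a\in A$. For all variables $i,j$ of constraint $m$ it requires

$$\langle y_{i,a},y_0\rangle=\mu_m(x_i=a),\qquad \langle y_{i,a},y_{j,a'}\rangle=\mu_m(x_i=a,\ x_j=a').$$

For weights $p$ the objective is $\sum_mp_m\mathbb E_{\mu_m}\phi_m$. Write SDP for its optimum and OPT for the optimum over assignments.

Let $\gamma_{\min}(\Gamma)$ be the least $\gamma\ge1$ such that $\mathrm{OPT}\le\gamma\,\mathrm{SDP}$ for all weighted minimization instances, or $\infty$ if there is none. Let $\gamma_{\max}(\Gamma)$ be the least $\gamma\ge1$ such that $\mathrm{SDP}\le\gamma\,\mathrm{OPT}$ for all weighted maximization instances.

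Variables may repeat within a constraint. We assume that $\Gamma$ is closed under identifying arguments, which does not change the class of instances. Every instance can then be written without such repetitions.

From a game $\mathcal U$ of Theorem 8 we build the usual long-code instance $I(\mathcal U)$. Its variables are the pairs $(w,z)$, where $w$ is a right vertex and $z\in A^\Sigma$. For an arc $e=(u,w,\pi)$, write $[e,z]=(w,z\circ\pi^{-1})$. For every $\phi\in\Gamma$ of arity $\ell$, all arcs $e_1,\dots,e_\ell$ with a common tail, and all $z^1,\dots,z^\ell\in A^\Sigma$, there is a constraint

$$\phi([e_1,z^1],\dots,[e_\ell,z^\ell]).\tag{4}$$

Its *nominal load* is

$$\bar\phi=\frac1{|\Sigma|}\sum_{i\in\Sigma}\phi(z^1_i,\dots,z^\ell_i).\tag{5}$$

The instance and its nominal loads are computable in polynomial time.

### 4.1 Analysis of the instance $I(\mathcal U)$

Fairness lets us predict the load of every constraint without knowing a good labeling.

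**LEMMA 9** *If $\mathcal U$ is strongly $\varepsilon$-fair, there is a distribution on assignments under which the expected value of every constraint is within $\varepsilon$ of its nominal load.*

*Proof.* Draw the fair labeling $\sigma$ and give the variable $(w,z)$ the value $z_{\sigma(w)}$. Let $u$ be the common tail in (4). With probability at least $1-\varepsilon$, all arcs leaving $u$ are satisfied. The constraint then has value $\phi(z^1_{\sigma(u)},\dots,z^\ell_{\sigma(u)})$. Since $\sigma(u)$ is uniform, the unconditional expectation of this expression is (5). All values lie in $[0,1]$, so the claim follows. ∎

For the no case we quote the soundness of Raghavendra's reduction. The statement for minimization is his result applied to the payoffs $-\phi$.

**LEMMA 10** ([18]) *Fix $\zeta>0$ and a minimization or maximization instance without repetitions, with weights $p_m$ of sum 1. Let $\mu_m$ be the distributions of an optimal semidefinite solution. There are $\delta>0$ and distributions $\tilde\mu_m$ within total variation distance $\zeta$ of $\mu_m$ such that the following holds for every game $\mathcal U$ of the form in Theorem 8, on any label set, with $\mathrm{val}(\mathcal U)\le\delta$.*

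*Draw a constraint (4) as follows. Take $\phi=\phi_m$ with probability $p_m$, a uniform left vertex, and independent uniform arcs leaving it. Draw the tuples $(z^1_i,\dots,z^\ell_i)$, $i\in\Sigma$, independently from $\tilde\mu_m$. Under every assignment, the expected value of this constraint is at least $\mathrm{OPT}-\zeta$ for minimization, and at most $\mathrm{OPT}+\zeta$ for maximization.*

By (5), the expected nominal load of this random constraint is within $\zeta$ of SDP. We can now prove the main result.

**THEOREM 11** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$, and let $\Gamma$ be any language.*

*(a) The packing optimum $\lambda^*$ and the optimum of its block problem can be estimated in polynomial time within every constant $c>\gamma_{\min}(\Gamma)$. Neither can be estimated within a constant $c<\gamma_{\min}(\Gamma)$, even by a randomized polynomial-time algorithm with bounded error.*

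*(b) The same holds for the covering optimum $\lambda_*$ and its block problem, with $\gamma_{\max}(\Gamma)$ in place of $\gamma_{\min}(\Gamma)$.*

*Proof.* The lower bounds for the block problems are those of [18].

For the upper bounds, let $\lambda_{\rm sdp}$ be the minimum of $\max_m\mathbb E_{\mu_m}\phi_m/b_m$ over all semidefinite solutions. By the minimax theorem, $\lambda^*$ and $\lambda_{\rm sdp}$ are the maxima over $p$ of OPT and SDP, respectively, for the weights $p_m/b_m$. If $\gamma_{\min}$ is finite, this gives

$$\lambda_{\rm sdp}\le\lambda^*\le\gamma_{\min}\lambda_{\rm sdp}.$$

The semidefinite program can be solved in polynomial time with additive error $2^{-\mathrm{poly}}$, for any given polynomial in the input size. A nonzero optimum is at least $2^{-\mathrm{poly}}$ for a fixed polynomial, so this accuracy suffices. The covering problem and the block problems are treated in the same way.

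Now let $c<\gamma_{\min}$. Choose a minimization instance with weights of sum 1 and $\mathrm{OPT}>c\,\mathrm{SDP}$. Then choose $\zeta>0$ with

$$\mathrm{OPT}-\zeta>c(\mathrm{SDP}+2\zeta),$$

and take $\zeta$ rational. Take $\delta$ from Lemma 10, and $\mathcal U$ from Theorem 8 with $\varepsilon=\zeta$. Give each constraint of $I(\mathcal U)$ the capacity $\bar\phi+\zeta$.

In the yes case, Lemma 9 gives $\lambda^*\le1$. In the no case, an optimal distribution gives each constraint expected value at most $\lambda^*(\bar\phi+\zeta)$. Averaging over the random constraint of Lemma 10 yields

$$\mathrm{OPT}-\zeta\le\lambda^*(\mathrm{SDP}+2\zeta),$$

so $\lambda^*>c$. An estimate within $c$ separates the two cases. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

For $c<\gamma_{\max}$, choose a maximization instance and a rational $\zeta>0$ with $\mathrm{SDP}-2\zeta>c(\mathrm{OPT}+\zeta)$. Construct $\mathcal U$ as before. Give each constraint the capacity $\bar\phi-\zeta$, and discard it if this number is not positive.

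In the yes case, Lemma 9 gives $\lambda_*\ge1$. In the no case, an optimal distribution gives every constraint, including the discarded ones, expected value at least $\lambda_*(\bar\phi-\zeta)$. Averaging yields

$$\lambda_*(\mathrm{SDP}-2\zeta)\le\mathrm{OPT}+\zeta,$$

so $\lambda_*<1/c$. Again an estimate within $c$ separates the cases. ∎

**Remark:** For maximization, block solvers with every ratio above $\gamma_{\max}$ exist [19]. Under the assumptions of Theorem 11, Lagrangian decomposition [10] therefore reaches the optimal threshold for *constructing* covers. For constructing packings, the lower bound is tight whenever block solvers with ratios approaching $\gamma_{\min}$ exist.

### 4.2 Unit capacities

For cuts and vertex covers, all capacities can be equal. We use two further known soundness statements.

**LEMMA 12** *Let $\rho\in(1/2,1)$ and $\zeta\in(0,1/6)$. There is $\delta>0$ such that the following statements hold for every game $\mathcal U$ of the form in Theorem 8, on any label set, with $\mathrm{val}(\mathcal U)\le\delta$.*

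*(a) ([13, 15]) Let $A=\{0,1\}$. Choose a uniform left vertex, two independent uniform arcs $e_1,e_2$ leaving it, and a uniform $z^1\in A^\Sigma$. Obtain $z^2$ by flipping each bit of $z^1$ independently with probability $\rho$. Every cut separates $[e_1,z^1]$ from $[e_2,z^2]$ with probability at most $\arccos(1-2\rho)/\pi+\zeta$.*

*(b) ([14]) Form a graph on the pairs $(u,F)$, where $u$ is a left vertex and $F\subseteq\Sigma$. Join $(u,F)$ and $(u',F')$ if there are arcs $(u,w,\pi)$ and $(u',w,\pi')$ with $\pi(F)\cap\pi'(F')=\emptyset$. Weight the vertices by taking $u$ uniform and putting each label into $F$ independently with probability $1/2-\zeta$. Every independent set has weight at most $\zeta$.*

The *fractional cut-covering number* of a graph is $1/\lambda_*$, where $B$ is the set of distributions on cuts and $f_m(x)$ is the probability that edge $m$ is cut.

**THEOREM 13** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. The fractional cut-covering number of a simple unweighted graph cannot be estimated in polynomial time within any constant less than $1/\alpha_{GW}$.*

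*Proof.* Choose $\rho\approx0.845$ attaining

$$\alpha_{GW}=\min_{0<\rho\le1}\frac{\arccos(1-2\rho)}{\pi\rho}.$$

Use Theorem 8 with $\varepsilon=\zeta$ and with $\delta$ from Lemma 12. Join $[e_1,z^1]$ and $[e_2,z^2]$ whenever the two arcs have a common tail and the strings differ in at least a fraction $\rho-\zeta$ of the positions. No loops arise, since parallel arcs carry equal permutations.

In the yes case, Lemma 9 gives $\lambda_*\ge\rho-2\zeta$. For large $|\Sigma|$, the random pair in Lemma 12(a) is an edge with probability at least $1-\zeta$. Hence in the no case

$$(1-\zeta)\lambda_*\le\alpha_{GW}\,\rho+\zeta.$$

The ratio of the two bounds tends to $1/\alpha_{GW}$ as $\zeta\to0$. ∎

For a graph $G$, the number $1/\chi_f(G)$ is the largest $\alpha$ such that some random independent set contains every vertex with probability at least $\alpha$. In the problem of *packing vertex covers*, $B$ is the set of distributions on vertex covers and $f_m(x)$ is the probability that vertex $m$ is used. Taking complements gives $\lambda^*=1-1/\chi_f(G)$.

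**THEOREM 14** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. For every $\varepsilon\in(0,1/3)$, no polynomial-time algorithm distinguishes graphs with $\chi_f\le2+\varepsilon$ from graphs with $\chi_f\ge1/\varepsilon$. Consequently, the optimum for packing vertex covers cannot be estimated in polynomial time within any constant less than 2.*

*Proof.* Use Theorem 8 with fairness parameter $\zeta$ and with $\delta$ from Lemma 12. Let $G$ be the subgraph of the graph in Lemma 12(b) induced by the pairs with $|F|\ge(1/2-2\zeta)|\Sigma|$. It has no loops, and for large $|\Sigma|$ its vertices have total weight at least $1/2$. In the no case this gives $\chi_f(G)\ge1/(2\zeta)$.

In the yes case, draw the fair labeling $\sigma$. Select every vertex $(u,F)$ for which $\sigma(u)\in F$ and all arcs leaving $u$ are satisfied. If two selected vertices have arcs to the same $w$, then $\sigma(w)\in\pi(F)\cap\pi'(F')$. So the selected set is independent. It contains each vertex of $G$ with probability at least

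$$|F|/|\Sigma|-\zeta\ge1/2-3\zeta.$$

Thus $\chi_f(G)\le1/(1/2-3\zeta)$. Both claims follow by taking $\zeta$ small. ∎

## 5. Conclusion and open problem

Assuming the UGC and $\mathrm{NP}\ne\mathrm{RP}$, packing and covering over any fixed language have the same constant-factor estimation thresholds as their block problems. Under these assumptions the conjecture of [21] fails already for packing vertex covers with unit capacities, even for algorithms that read the whole graph.

Our reduction is randomized, because its sample must be independent of an unknown labeling. It remains open whether the results hold with $\mathrm P\ne\mathrm{NP}$ in place of $\mathrm{NP}\ne\mathrm{RP}$. Our method also does not cover network design blocks. In particular, we do not know whether an algorithm that returns only a $c$-approximate fractional packing of Steiner trees yields ratio $c+\varepsilon$ for the minimum Steiner tree.
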